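# Optimality estimates for the discrete consensus-based optimization algorithm on relay networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the interaction network affects discrete consensus-based optimization (CBO) with the best-neighbor rule and heterogeneous Gaussian noises. We keep the update rule and use a *relay*: one pair of agents interacts at a time, for logarithmically many steps, and consecutive pairs share an agent. The drift and the positive noise level are fixed, subject only to almost sure contraction of an isolated pair.

For a Lipschitz cost with a bounded sublevel set, and bounded independent initial data with bounded marginal densities, the relay reaches with high probability the level of a point that no change of $k$ coordinates improves by more than $\varepsilon$. For fixed $k$, the number of evaluations is polynomial in the dimension $d$, in $1/\varepsilon$ and in the assumed bounds.

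For separable costs of Rastrigin type, with uniform data on a cube containing the minimizer, the number of evaluations is $d^\theta$ up to logarithms. The exponent $\theta$ is explicit and sharp for relays on this class. It can be replaced by $1$ if the cube is polynomially wider than the error of the first agent. For weak noise, the all-to-all network needs $e^{c\sqrt d}$ evaluations on a shifted Rastrigin function from the same data. Independent random batches are not covered.

## 1. Introduction to the algorithm and main results

### Consensus-based optimization

CBO looks for a minimizer $x_*$ of a Borel cost $L:\mathbb R^d\to\mathbb R$ without using gradients. Each of $N$ agents repeatedly makes a noisy move toward its best neighbor.

**Algorithm [Ko–Ha–Jin–Kim 2022].**
$$X^i_{t+1}=X^i_t+\big(\gamma I+\mathrm{diag}(\eta^{i,1}_t,\dots,\eta^{i,d}_t)\big)(\bar X^{i,*}_t-X^i_t),\qquad \bar X^{i,*}_t=\operatorname*{argmin}_{X^j_t:\ j\in N_i(t)}L. \tag{1}$$
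Here $\gamma\in(0,1)$, and ties go to the smallest index. The $\eta^{i,\ell}_t$ are i.i.d. $\mathcal N(0,\zeta^2)$ with $\zeta>0$, independent of the initial data. We take $d,N\ge2$.

There are three basic questions.

1. [Consensus] Do the agents approach each other?
2. [Convergence] Do they have a limit?
3. [Optimality] Do they end near $x_*$, and after how many evaluations?

Ko, Ha, Jin and Kim answer the first two for random batches and small noise. In their Rastrigin simulations with $d=10$, replacing the full network by batches of size ten raises the success rate from about 12% to about 89%. The talk [Ko 2022] points out that no performance estimate is available, and that the kinetic description does not see the network.

We give such estimates, and we prove that the network alone can change the cost from $e^{c\sqrt d}$ to nearly $d$.

### Previous works

- [Askari-Sichani–Jalili 2013] introduced the noiseless rule on networks. Noise was added in [Pinnau–Totzeck–Tse–Martin 2017], and componentwise noise with random batches in [Carrillo–Jin–Li–Zhu 2021].
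- [Fornasier–Klock–Riedl 2021] proved global convergence through the mean-field limit. [Fornasier–Huang–Klemenc–Malaspina 2026] use non-vanishing noise against early collapse.
- [Byeon–Ha–Won 2024] treat (1) on the full network. They bound the success probability below by $1-(1-P_\varepsilon)^N$, where $P_\varepsilon>0$ depends on the dimension and the data.
- [Bonandin–Riedl–Veneruso 2026] is the closest optimality result; see also [Fiedler–Roith 2026]. For block-separable costs and Gibbs weights, the required inverse temperature depends on the block size rather than on $d$. Their particle number contains a constant exponential in this inverse temperature, which grows like a power of $1/\varepsilon$. The initial support must contain $x_*$.
- [Bellavia–Fornasier–Malaspina–Roith 2026] prove consensus for decentralized CBO. The effect of the network on particle swarms was studied experimentally in [Kennedy–Mendes 2002].

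We know of no published estimate for (1) on multimodal costs that is polynomial in both $d$ and $1/\varepsilon$, and of none that separates two networks.

### The relay network

**Definition.** A *relay* consists of an integer $\tau\ge1$ and a walk $i_0,\dots,i_S$ in $\{1,\dots,N\}$ with $i_{n-1}\ne i_n$ and $S\le4N$. For some $S'$, each of the two parts $i_0,\dots,i_{S'}$ and $i_{S'},\dots,i_S$ must visit every agent. During *session* $n$, that is, for $(n-1)\tau\le t<n\tau$, we set
$$N_i(t)=\{i_{n-1},i_n\}\ \text{ if } i\in\{i_{n-1},i_n\},\qquad N_i(t)=\{i\}\ \text{ otherwise.}$$

Two laps of a ring form such a walk. So do two tours of a spanning tree, hence every connected graph carries a relay. The schedule is fixed in advance and does not use the values of $L$. One agent moves per step, so the run uses at most $N+S\tau\le5N\tau$ evaluations.

Passing a token along a walk is familiar from incremental methods [Johansson–Rabi–Johansson 2009]. The agents not yet visited play the role of restarts, or of the random immigrants of [Grefenstette 1992].

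### Main results

Let $M\sim\mathcal N(1-\gamma,\zeta^2)$. Throughout, we assume
$$\mu:=\mathbb E\log|M|<0. \tag{2}$$
This says that an isolated pair contracts almost surely. An equivalent condition appears in [Byeon–Ha–Won 2024].

Call $y$ *$(k,\varepsilon)$-minimal* if $L(y')\ge L(y)-\varepsilon$ whenever $y'$ differs from $y$ in at most $k$ coordinates, by any amounts. The first result needs only the following assumption on $L$.

**(A1)** There are $B,G\ge1$ such that, almost surely, all initial positions and the set $\{L\le L(X_0^{i_0})+1\}$ lie in $\{|x|\le B\}$. Moreover, $L$ is $G$-Lipschitz on $\{|x|\le B+1\}$.

**Theorem 1 (General costs).** *Assume (2) and (A1). Let the initial positions be independent, and let each coordinate of each $X^i_0$, $i\ne i_0$, have a density bounded by $G$. Let $1\le k\le d$, $\varepsilon,\delta\in(0,\frac12]$ and $Q=dBG/\varepsilon$. There is $C=C(\gamma,\zeta)$ with the following property. For every relay with*
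$$N\ge Q^{Ck}\log(2/\delta),\qquad \tau\ge C\log(NQ/\delta),$$
*with probability at least $1-\delta$ there is a $(k,\varepsilon)$-minimal point $y$ such that $L(X^i_{S\tau})\le L(y)+\varepsilon$ for all $i$.*

The initial data need not surround the minimizer.

**Corollary 1 (Global optimality).** *On the event of Theorem 1, the following hold for all $i$.*

1. *If $L$ is a sum of functions of disjoint blocks of at most $k$ coordinates, then $L(X^i_{S\tau})\le\min L+(d+1)\varepsilon$.*
2. *Let the coordinates be indexed by $d$ sites of $\mathbb Z^\nu$, and let $L=\sum_\ell f_\ell(x_\ell)+\sum_{\ell\sim j}g_{\ell j}(x_\ell,x_j)$ with nearest-neighbor couplings $0\le g_{\ell j}\le1$. If $k=\min\{b^\nu,d\}$ for an integer $b\ge1$, then*
$$d^{-1}\big(L(X^i_{S\tau})-\min L\big)\le2\varepsilon+3\nu/b .$$

For separable costs we determine the exponent. Put
$$\phi(p)=\log\mathbb E|M|^p,\qquad p>-1.$$
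This function is smooth and strictly convex, with $\phi(0)=0$, $\phi'(0)=\mu$ and $\phi(\infty)=\infty$. Let $p_*>0$ be its minimizer, let $p_1=\min\{1,p_*\}$, and set
$$\theta=\frac{\phi(p_*)}{\phi(p_1)}\ge1,\qquad \kappa=\frac{|\phi'(1)|}{|\phi(1)|-|\phi'(1)|}\ \text{ if }p_*>1,\qquad\kappa=0\ \text{ otherwise.}$$
The denominator of $\kappa$ is positive by strict convexity. Note that
$$\theta=1\iff\mathbb E\,|M|\log|M|\ge0 .$$
The parameters $\gamma=0.01$, $\zeta=0.5$ simulated by Ko, Ha, Jin and Kim give $\mu\approx-0.19$ and $\theta=1$.

**(A2)** For some $\alpha\in[1,2]$ and $K\ge1$, we have $L(x)=\min L+\sum_\ell f_\ell(x_\ell-x_{*,\ell})$, where each $f_\ell$ is locally Lipschitz and
$$f_\ell(0)=0,\qquad f_\ell(u)\ge|u|^\alpha,\qquad|f_\ell'(u)|\le\alpha K|u|^{\alpha-1}\ \text{ a.e.}$$

The Rastrigin function, $f_\ell(u)=u^2+10(1-\cos2\pi u)$, satisfies (A2) with $\alpha=2$ and $K=1+20\pi^2$.

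**Theorem 2 (Separable costs).** *Assume (2) and (A2). Let the $X^i_0$, $i\ne i_0$, be i.i.d. uniform on a closed axis-parallel cube of side $R$ containing $x_*$. Let $X^{i_0}_0$ lie in this cube and be independent of them. Let $0<\varepsilon\le R/2$, $0<\delta\le\frac12$ and $\Lambda=\log\frac{dR}{\varepsilon\delta}$. There are $C,c>0$, depending only on $\gamma,\zeta,K$, such that the following hold.*

1. *Every relay with $N\ge Cd^\theta\Lambda^{5/2}$ and $\tau\ge C(\Lambda+\log N)$ satisfies*
$$\mathbb P\big(\max_i|X^i_{S\tau}-x_*|\le\varepsilon\big)\ge1-\delta .$$
*In particular, $O(d^\theta\Lambda^{7/2})$ evaluations suffice.*
2. *If also $|X^{i_0}_0-x_*|_\infty\le d^{-1-\kappa}R$, then part 1 holds with $\theta$ replaced by $1$.*
3. *If $\theta>1$, the exponent in part 1 cannot be lowered. There are data as above, with $\alpha=1$, $K=8$, $R=1$, for which every relay with $N\le cd^\theta$ and $\tau\ge C\log(dN)$ satisfies $\mathbb P(\min_i|X^i_{S\tau}-x_*|>\frac12)\ge\frac34$.*

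For comparison, we need a lower bound on the full network.

**Theorem 3 (Full network).** *Let $N_i(t)=\{1,\dots,N\}$, let $L$ be arbitrary, and assume $(1-\gamma)^2+2\zeta^2<1$. Let the initial positions be independent, each either $0$ or uniform on $[-R/2,R/2]^d$, where $R\ge1$. Let $|x_{*,\ell}|\ge1$ for all $\ell$, and let $T\ge1$. There is $c=c(\gamma,\zeta)>0$ such that, if*
$$\log N\cdot\log(dRT)\le cd,$$
*then with probability at least $3/4$ no agent comes within $\frac12$ of $x_*$ up to time $T$.*

**Corollary 2 (Effect of the network).** *Fix $\gamma$ and $\zeta>0$ with $(1-\gamma)^2+2\zeta^2<1$, and let $L$ be the Rastrigin function with $x_*=(1,\dots,1)$. Start agent $i_0$ at $0$ and the others independently and uniformly on $[-d^{1+\kappa},d^{1+\kappa}]^d$. To come within $\frac12$ of $x_*$ with probability $\frac12$, a relay needs $O(d\log^{7/2}d)$ evaluations. For large $d$, the full network needs at least $e^{c\sqrt d}$, whatever $N$ is.*

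## 2. Analysis of CBO with a relay network

### Reformulation of one session

In session $n$ we call $i_{n-1}$ the *carrier* and $i_n$ the *newcomer*. We write $Z_n=X^{i_n}_{n\tau}$, so the carrier starts at $Z_{n-1}$. Let $\mathcal F_n$ be generated by the initial positions of $i_0,\dots,i_n$ and the noises before time $n\tau$.

The newcomer is *fresh* if it has not been visited before. It is then at its initial position, which is independent of $\mathcal F_{n-1}$. Exactly $N-1$ of the first $S'$ sessions have a fresh newcomer.

Within a session we use the local time $s=0,\dots,\tau$. The better agent is the *leader*, at position $Y_s$, and the other is the *follower*. Let $D_s$ be the position of the newcomer minus that of the carrier. Let $\sigma_s=1$ if the carrier leads, and $\sigma_s=-1$ otherwise.

**Lemma 1.** *There are i.i.d. copies $M_{s,\ell}$ of $M$, independent of $\mathcal F_{n-1}$ and $D_0$, such that*
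$$D_{s,\ell}=M_{s,\ell}D_{s-1,\ell}.$$
*At step $s$ the follower moves to $Y_{s-1}+\sigma_{s-1}D_s$, and $Y_s$ is the better of this point and $Y_{s-1}$.*

*Proof.* By (1), the leader stays in place. Each coordinate of the follower's displacement from the leader is multiplied by $1-\gamma-\eta$, where $\eta$ is the follower's noise. The identity of the follower is determined by the past, so these multipliers are i.i.d. and independent of the past. ∎

Thus the law of $(D_s)$ given $D_0$ does not depend on $L$. We extend $M_{s,\ell}$ and $D_s$ to all $s$ by independent copies. For $0<p\le1$ and weights $w_\ell\ge0$, subadditivity of $u\mapsto u^p$ gives
$$\mathbb E\Big[\Big(\sum_\ell w_\ell|D_{s,\ell}|\Big)^p\,\Big|\,D_0\Big]\le e^{s\phi(p)}\sum_\ell(w_\ell|D_{0,\ell}|)^p. \tag{3}$$

### Passing from one session to the next

The next carrier may be the follower, which causes a small loss. For $\beta>0$, let $\mathcal H_n$ be the event that $|D_\tau|\le\beta$ in each of the first $n$ sessions.

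**Lemma 2.** *Assume (A1) and $SG\beta\le1$.*

1. *On $\mathcal H_n$, both agents of session $n$ end with cost at most $L(Y_\tau)+G\beta\le L(Z_{n-1})+G\beta$. All visited agents then have cost at most $L(Z_0)+nG\beta$.*
2. *On $\mathcal H_S$, we have $L(X^i_{S\tau})\le L(Z_m)+(S-m)G\beta$ for all $i$ and all $m\le S'$.*
3. *If $\tau\ge|\phi(p_1)|^{-1}\log\frac{2dSB}{\beta\delta}$, then $\mathbb P(\mathcal H_S)\ge1-\delta$.*

*Proof.* We prove part 1 by induction. On $\mathcal H_{n-1}$, all agents and all leaders of session $n$ lie in $\{|x|\le B\}$, by (A1). On $\mathcal H_n$, the follower ends within $\beta\le1$ of $Y_\tau$, so the Lipschitz bound applies.

Part 2 follows because the last session of every agent comes after session $S'$.

For part 3, we have $|D_0|\le2B$ on $\mathcal H_{n-1}$. By (3) and Markov's inequality,
$$\mathbb P(\mathcal H_{n-1}\setminus\mathcal H_n)\le d(2B/\beta)^{p_1}e^{\tau\phi(p_1)}\le\delta/S .$$
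Summing over $n$ gives the claim. ∎

## 3. Optimality for general costs

Idea: after $O(\log Q)$ steps, every coordinate of $D_s$ is polynomially small, but no smaller. With polynomial probability, the noise brings $k$ chosen coordinates back to full size while the others keep shrinking.

In this section constants depend only on $\gamma,\zeta$. Since $Q\ge4$, constant factors can be absorbed into powers of $Q$.

**Lemma 3.** *In the setting of Theorem 1, let session $n$ have a fresh newcomer. On $\mathcal H_{n-1}$, the following event has probability at least $q=Q^{-Ck}$ given $\mathcal F_{n-1}$: some $Y_s$ is $(k,\varepsilon)$-minimal, or $L(Y_\tau)\le L(Y_0)-\varepsilon/2$.*

*Proof.* Let $\rho=\varepsilon/(4G)$. Choose $C_0>0$ so that
$$\frac{d\,Q^{-C_0p_1}}{1-e^{\phi(p_1)}}\le\frac{\rho^{p_1}}2. \tag{4}$$

*Step A (Contraction).* Take $s_1=\lceil C_1\log Q\rceil$ with $C_1$ large. By (3), $|D_{s_1}|_\infty\le Q^{-C_0}$ with probability at least $3/4$. The density bound gives
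$$\mathbb E|D_{s_1,\ell}|^{-1/2}\le(1+4G)e^{s_1\phi(-1/2)}\le Q^C.$$
By Markov's inequality and a union bound, there is $C_2$ such that, with probability at least $1/2$,
$$Q^{-C_2}\le|D_{s_1,\ell}|\le Q^{-C_0}\quad\text{for all }\ell. \tag{5}$$

Condition on a history up to $s_1$ satisfying (5), and put $y=Y_{s_1}$. If $y$ is $(k,\varepsilon)$-minimal, we are done. Otherwise fix $y'$ with $L(y')<L(y)-\varepsilon$ that differs from $y$ only on a set $J$ with $|J|\le k$. By (A1), $|y'|\le B$.

*Step B (Coordinates outside $J$).* By (4), (5) and subadditivity as in (3), the event
$$\sum_{s>s_1}\sum_{j\notin J}|D_{s,j}|\le\rho \tag{6}$$
has probability at least $1/2$. It depends only on the multipliers outside $J$.

*Step C (Coordinates in $J$).* Let $m=\lceil(C_2+1)\log Q\rceil$ and $s_2=s_1+m$. We may assume $s_2<\tau$. For $\ell\in J$, let $h_0,\dots,h_m$ be the arithmetic progression from $\log|D_{s_1,\ell}|$ to $\log B$. Its increment lies in $[0,1]$.

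We require $\log|D_{s_1+r,\ell}|\in[h_r,h_r+1]$ for all $r\le m$. Each step asks $\log|M|$ to lie in a unit subinterval of $[-1,2]$, which has probability at least $c$. Hence, with probability at least $c^{mk}\ge Q^{-Ck}$ and independently of (6), we have $B\le|D_{s_2,\ell}|\le eB$ for all $\ell\in J$.

Let $x=Y_{s_2}+\sigma_{s_2}D_{s_2+1}$ be the next position of the follower. We also require $|x_\ell-y'_\ell|\le\rho/k$ for $\ell\in J$. Since $|y'_\ell-Y_{s_2,\ell}|\le2B$, this asks $M_{s_2+1,\ell}$ to lie in a subinterval of $[-3,3]$ of length at least $2\rho/(keB)$. These multipliers are independent of all those used so far. The requirement therefore costs one more factor $Q^{-Ck}$.

On all these events, Lemma 1 and (6) give $|x-y'|\le2\rho$. Thus
$$L(Y_\tau)\le L(x)\le L(y')+2G\rho<L(Y_0)-\varepsilon/2 .\qquad∎$$

### Proof of Theorem 1

Take $\beta=\varepsilon/(SG)$. By Lemma 2, $\mathbb P(\mathcal H_S)\ge1-\delta/2$.

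Call a session $n\le S'$ with a fresh newcomer *successful* if the event of Lemma 3 occurs or $\mathcal H_{n-1}$ fails. The number of successful sessions stochastically dominates a binomial variable with parameters $N-1$ and $q$. If the constant in Theorem 1 is large enough, Chernoff's bound shows that this number exceeds $6Q$ with probability at least $1-\delta/2$.

On $\mathcal H_S$, the decreases $L(Y_0)-L(Y_\tau)$ of all sessions sum to at most
$$L(Z_0)-L(Z_S)+SG\beta\le2BG+1 .$$
So at most $6Q$ sessions have a decrease of $\varepsilon/2$ or more. Hence, with probability at least $1-\delta$, the event $\mathcal H_S$ holds and some leader $y$ of a session $m\le S'$ is $(k,\varepsilon)$-minimal. Lemma 2 then gives $L(X^i_{S\tau})\le L(y)+SG\beta=L(y)+\varepsilon$ for all $i$. ∎

### Proof of Corollary 1

By (A1), a minimizer $x_*$ exists. In part 1, replacing one block of $y$ by the same block of $x_*$ gains at most $\varepsilon$. Summing over the blocks gives $L(y)\le\min L+d\varepsilon$.

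For part 2 we use the shifting argument of [Hochbaum–Maass 1985]. A uniformly shifted partition into cubes of side $b$ cuts each edge with probability $1/b$. So some shift cuts at most $\nu d/b$ edges.

For a block $J$ of this partition, let $L_J$ collect the terms internal to $J$, and let $\partial J$ be the set of cut edges meeting $J$. Minimality of $y$ gives $L_J(y)\le L_J(x_*)+\varepsilon+|\partial J|$. Summing over $J$ and adding the cut couplings yields $L(y)\le L(x_*)+d\varepsilon+3\nu d/b$. ∎

## 4. Optimality for separable costs

Idea: as the $d$ products $D_{s,\ell}$ shrink, one of them can stay large after the sum of all the others has become small. The session then tests a change of a single coordinate. This is the freezing phenomenon of the random energy model [Derrida 1981].

Single-coordinate mutations on many scales are known to be efficient for separable functions [Mühlenbein–Schlierkamp-Voosen 1993]. Here the noise in (1) produces them by itself. The main difficulty is to keep the leader from moving before the right moment.

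### Estimates for one coordinate

For $n,z\ge0$, define
$$I(n,z)=\max_{p\ge0}\{-n\phi(p)-pz\},\qquad I_1(n,z)=\max_{0\le p\le1}\{-n\phi(p)-pz\}.$$
Both maxima are attained in $[0,p_*]$, where $\phi\le0$. So both functions are nonnegative and nondecreasing in $n$.

**Lemma 4.** *If $I_1(n,z)\le\Lambda_0$, then*
$$n\le\frac{z+\Lambda_0}{|\phi(p_1)|},\qquad I(n,z)\le\theta\Lambda_0,\qquad I(n,z)\le\Lambda_0+p_*(\kappa\Lambda_0-z)_+ .$$

*Proof.* The first bound follows by taking $p=p_1$. If $p_*\le1$, then $I=I_1$ and we are done. Suppose $p_*>1$.

For $p\in[1,p_*]$, put $a=\phi(p)/\phi(1)$. Then $1\le a\le\theta$, and $a\le p$ by convexity. Hence
$$-n\phi(p)-pz\le a(-n\phi(1)-z)\le\theta\Lambda_0,$$
which gives the second bound.

For the third, let $z'=\max\{z,\kappa\Lambda_0\}$. The first bound and the definition of $\kappa$ give $n|\phi'(1)|\le z'$. So the concave function $p\mapsto-n\phi(p)-pz'$ is nonincreasing on $[1,\infty)$, and $I(n,z')=I_1(n,z')\le\Lambda_0$. Finally, $I(n,z)\le I(n,z')+p_*(z'-z)$. ∎

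The next lemma bounds the probability of a first entrance at a prescribed time. It combines exponential tilting, as in [Bahadur–Ranga Rao 1960], with the cyclic shift argument of [Spitzer 1956]. Write $\Pi_n=M_1\cdots M_n$ for i.i.d. copies of $M$, and $W_n=\log|\Pi_n|$. Under $\mathbb P_p$, the law of each factor is reweighted by $|M|^pe^{-\phi(p)}$.

**Lemma 5.** *For every $C_1\ge1$ there is $c=c(C_1,\gamma,\zeta)>0$ such that the following holds. Let $z\ge0$, $u\ne0$ and an integer $s\ge1$ satisfy*
$$\big|\log|u|-z\big|\le C_1,\qquad s|\mu|\ge z-C_1(1+\sqrt z).$$
*Then, for every interval $\mathcal I\subset[-2,2]$,*
$$\mathbb P\big(|u\Pi_n|\ge2\text{ for }1\le n<s,\ \ u\Pi_s\in\mathcal I\big)\ge c\,|\mathcal I|\,s^{-3/2}e^{-I(s-1,z)}.$$

*Proof.* If $s$ is bounded by a constant, then so are $z$ and $|\log|u||$. We can keep $|u\Pi_n|$ in $[2,4]$ for $1\le n<s$ and then enter $\mathcal I$, with probability at least $c|\mathcal I|$. So we may assume that $n=s-2$ is large.

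The hypothesis gives $z\le n|\mu|+C\sqrt n$. Therefore $\phi'(p)=-z/n$ has a solution
$$p\in[-C/\sqrt n,\ p_*]\subset[-\tfrac12,p_*].$$
Under $\mathbb P_p$, the variable $\log|M|$ has mean $-z/n$. Uniformly for $p\in[-\frac12,p_*]$, its variance is bounded above and below, and its third absolute moment is bounded. By the Berry–Esseen theorem, the standardized distribution function of $W_n$ is within $C/\sqrt n$ of the normal one. So there is $b=b(\gamma,\zeta)$ with $\mathbb P_p(|W_n+z|\le b)\ge n^{-1/2}$ for all large $n$. Undoing the tilt,
$$\mathbb P(|W_n+z|\le b)\ge c\,n^{-1/2}e^{n\phi(p)+pz}\ge c'n^{-1/2}e^{-I(n,z)}.$$
For $p\ge0$ the last inequality is the definition of $I$. For $p<0$ it follows from $n\phi(p)+pz\ge p(n\mu+z)\ge-C$.

At least one of the $n$ cyclic shifts of the increments has all partial sums $W_m\ge\frac mnW_n$. The shifts have the same law and the same total. Hence
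$$\mathbb P\Big(\min_{m\le n}W_m\ge-z-b,\ \ W_n\le-z+b\Big)\ge c\,n^{-3/2}e^{-I(n,z)}. \tag{7}$$

Now require $\log|uM_1|\in[z+b+1,z+b+2]$, which has probability at least $c$. Apply (7) to $M_2,\dots,M_{s-1}$. Then $|u\Pi_m|\ge e$ for $1\le m<s$, and $|u\Pi_{s-1}|\le e^{2b+2}$. The last factor puts $u\Pi_s$ in $\mathcal I$ with conditional probability at least $c|\mathcal I|$. ∎

### Decay in one session

From now on, constants may also depend on $K$. The algorithm and (A2) are compatible with translation and scaling, so we take $x_*=0$, $\min L=0$ and $R=1$. The cube then lies in $[-1,1]^d$, and $\varepsilon\le\frac12$. By (A2),
$$|u|^\alpha\le f_\ell(u)\le K|u|^\alpha,\qquad|f_\ell(u+h)-f_\ell(u)|\le2K(|u|+|h|)^{\alpha-1}|h|,\qquad|x|^\alpha\le L(x). \tag{8}$$

**Proposition 1.** *Consider a session with carrier at $y$, a fresh newcomer, and $\tau\ge C\Lambda$. If $\varepsilon^2/2\le L(y)\le2Kd$, then*
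$$\mathbb E\,L(Y_\tau)\le(1-q)L(y),\qquad q=c\,d^{-\theta}\Lambda^{-3/2}.$$
*If also $L(y)\le2Kd^{-\alpha\kappa}$, then $\theta$ may be replaced by $1$.*

*Proof.* Let $X$ be the position of the newcomer, so that $D_0=X-y$.

*Step A (The newcomer is often better).* Suppose $\mathbb P(L(X)\le L(y))\ge\frac1{10}$. Since $\mathbb P(|X_1|<\frac1{40})\le\frac1{20}$, the event
$$\sum_{j\ge2}f_j(X_j)\le L(y)-\tfrac1{1600}$$
has probability at least $\frac1{20}$. Independently, $f_1(X_1)\le\frac1{3200}$ with probability at least $\frac1{3200K}$, because the cube contains $0$. So the expected decrease is at least $c\ge cL(y)/(2Kd)$, and both claims follow.

From now on we assume $\mathbb P(L(X)\le L(y))<\frac1{10}$.

*Step B (The time when the other coordinates become harmless).* Let
$$\mathcal L=\{\ell:\ f_\ell(y_\ell)\ge L(y)/(2d)\},\qquad\text{so that}\qquad\sum_{\ell\in\mathcal L}f_\ell(y_\ell)\ge L(y)/2.$$
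Fix $\ell\in\mathcal L$. Define $r$ by $r^\alpha=f_\ell(y_\ell)$, and let $z=\max\{0,\log(1/r)\}$. Then
$$|y_\ell|\le r\le K|y_\ell|,\qquad L(y)\le2dr^\alpha,\qquad z\le C\Lambda.$$
Put
$$\Delta_\ell(s)=\sum_{j\ne\ell}\big(f_j(y_j+D_{s,j})-f_j(y_j)\big),\qquad T_\ell=\min\{s\ge1:\Delta_\ell(s)\le r^\alpha/2\}.$$
The time $T_\ell$ does not depend on the multipliers of coordinate $\ell$.

We first bound $T_\ell$ from above. Let $w_j=(1+|y_j|/r)^{\alpha-1}\ge1$. By (8), the inequality $\sum_jw_j|D_{s,j}|\le r/(4K)$ implies $\Delta_\ell(s)\le r^\alpha/2$. Also $|D_{0,j}|\le1+|y_j|$, and
$$\sum_jw_j(1+|y_j|)\le\sum_j\big[(1+|y_j|/r)^\alpha+(1+|y_j|)^\alpha\big]\le12Kd.$$
Markov's inequality and (3), optimized over $p\le1$, give
$$\mathbb P(T_\ell>s)\le48K^2d\,e^{-I_1(s,z)}.$$
Let $\Lambda_0=\log(480K^2d)$, and let $s_+$ be the least integer $s\ge1$ with $I_1(s,z)\ge\Lambda_0$. Then $\mathbb P(T_\ell>s_+)\le\frac1{10}$. By Lemma 4, $s_+\le\bar s:=\lceil C\Lambda\rceil$ uniformly in $\ell$, and we may assume $\bar s\le\tau$.

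Next let $s_-=(z-C_1(1+\sqrt z))/|\mu|$. We claim that $\mathbb P(T_\ell<s_-)\le\frac1{10}$ if $C_1$ is large. We may assume $s_->1$, so that $r=e^{-z}$.

For each $j\neq\ell$ we have $\mathbb P(|D_{0,j}|<\frac1{100})\le\frac1{50}$. Since $s_-\le z/|\mu|$, Kolmogorov's maximal inequality gives $a=a(\gamma,\zeta)$ with
$$\mathbb P\Big(\max_{s\le s_-}|W_s-s\mu|>a\sqrt z\Big)\le\tfrac1{50}.$$
Take $C_1\ge\max\{a,9\}$. Then, with probability at least $\frac{24}{25}$, we have $|D_{s,j}|>36r$ for all $s\le s_-$. By Markov's inequality, with probability at least $\frac9{10}$ this holds for at least half of the indices $j\ne\ell$, hence for at least $d/4$ of them. In that case, for all $s\le s_-$,
$$\Delta_\ell(s)\ge\tfrac12\sum_{j\ne\ell}|D_{s,j}|^\alpha-2L(y)>\tfrac92dr^\alpha-4dr^\alpha\ge r^\alpha/2 .$$
This proves the claim. Consequently
$$\Omega_\ell=\big\{L(X)>L(y),\ \ |D_{0,\ell}|\ge\tfrac1{20},\ \ s_-\le T_\ell\le s_+\big\}$$
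has probability at least $\frac12$.

*Step C (Coordinate $\ell$ blocks, then improves).* Consider the event
$$|D_{n,\ell}|\ge2r\ \text{ for }1\le n<s,\qquad|y_\ell+D_{s,\ell}|\le r/(4K). \tag{9}$$
Suppose $\Omega_\ell$ holds and (9) holds with $s=T_\ell$. For $1\le n<T_\ell$ we have $f_\ell(y_\ell+D_{n,\ell})\ge r^\alpha$ and $\Delta_\ell(n)>0$. So the carrier remains the leader and stays at $y$. At step $T_\ell$ the cost changes by at most $r^\alpha/2+r^\alpha/4-r^\alpha$. Thus
$$L(Y_\tau)\le L(y)-f_\ell(y_\ell)/4. \tag{10}$$

Condition on $X$ with $|D_{0,\ell}|\ge\frac1{20}$, and put $u=D_{0,\ell}/r$. If $r\le1$, then $|u|e^{-z}\in[\frac1{20},2]$. If $r>1$, then $z=0$ and $|u|\in[\frac1{21K},2]$, since $r/K\le1+|D_{0,\ell}|\le21|D_{0,\ell}|$. So, for $C_1$ large, Lemma 5 applies to (9) for every integer $s\ge1$ in $[s_-,s_+]$.

For such $s$ we have $I_1(s-1,z)\le\Lambda_0$. By Lemma 4, the conditional probability of (9) is at least
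$$q_0=c\,d^{-\theta}\bar s^{-3/2},\qquad\text{where we take }c\le\tfrac14.$$
If $L(y)\le2Kd^{-\alpha\kappa}$, then $z\ge\kappa\log d-\log2K\ge\kappa\Lambda_0-C$. The last bound of Lemma 4 then allows $\theta$ to be replaced by $1$.

*Step D (Summing over the coordinates).* Given $X$, for each $\ell\in\mathcal L$ with $|D_{0,\ell}|\ge\frac1{20}$ and each admissible $s$, thin (9) to an event $A_{\ell,s}$ of conditional probability exactly $q_0$. For this we use one auxiliary independent uniform variable per coordinate. In all other cases let $A_{\ell,s}$ be empty.

Put $A_\ell=\bigcup_sA_{\ell,s}$. Then $\sum_\ell\mathbb P(A_\ell)\le d\bar sq_0\le\frac14$, and the events
$$E_\ell=A_{\ell,T_\ell}\cap\Big(\Omega_\ell\setminus\bigcup_{j\ne\ell}A_j\Big),\qquad\ell\in\mathcal L,$$
are disjoint. Both $T_\ell$ and the event in parentheses are determined by $X$ and the randomness of the other coordinates. Hence $\mathbb P(E_\ell)\ge q_0/4$. By (10),
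$$L(y)-\mathbb E\,L(Y_\tau)\ge\frac{q_0}{16}\sum_{\ell\in\mathcal L}f_\ell(y_\ell)\ge\frac{q_0}{32}L(y).\qquad∎$$

### Proof of Theorem 2, parts 1 and 2

We have $L(Z_0)\le Kd$, and $L(Z_0)\le Kd^{-\alpha\kappa}$ in part 2. By (8), assumption (A1) holds with $B=2Kd$ and $G=2K\sqrt d\,(B+1)$. Define $\beta$ by
$$SG\beta=\varepsilon^2\delta\,d^{-2\kappa}/8 .$$
Lemma 2 gives $\mathbb P(\mathcal H_S)\ge1-\delta/2$. It also shows that on $\mathcal H_n$ the point $Z_n$ satisfies the upper bounds required in Proposition 1.

Let $V_n=L(Z_n)$ if $\mathcal H_n$ holds and $L(Z_m)\ge\varepsilon^2/2$ for all $m\le n$. Let $V_n=0$ otherwise. Every session satisfies $\mathbb EV_n\le\mathbb EV_{n-1}+G\beta$. A session with a fresh newcomer satisfies $\mathbb EV_n\le(1-q)\mathbb EV_{n-1}+G\beta$. Hence, for $N\ge C\Lambda/q$,
$$\mathbb EV_{S'}\le Kd(1-q)^{N-1}+SG\beta\le\varepsilon^2\delta/4 .$$
Since $V_{S'}$ is either $0$ or at least $\varepsilon^2/2$, we get $\mathbb P(V_{S'}>0)\le\delta/2$.

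So, with probability at least $1-\delta$, the event $\mathcal H_S$ holds and $L(Z_m)<\varepsilon^2/2$ for some $m\le S'$. Lemma 2 and (8) then give $|X^i_{S\tau}|^\alpha\le\varepsilon^2\le\varepsilon^\alpha$ for all $i$. ∎

### Proof of Theorem 2, part 3

Take the cube $[0,1]^d$, the starting point $Z_0=(1,0,\dots,0)$, and
$$L(x)=\min\{8|x_1|,\ 1+8|x_1-1|\}+\sum_{j\ge2}|x_j| .$$
Then $x_*=0$ and $L(Z_0)=1$. Assumption (A2) holds with $\alpha=1$, $K=8$, and (A1) holds with $B=2\sqrt d$, $G=8\sqrt d$.

Let $\rho=d^{-\theta/p_*}$ and $\beta=\rho/(SG)$. By Lemma 2, $\mathbb P(\mathcal H_S)\ge\frac78$. On $\mathcal H_S$, all leaders and all end-of-session positions of visited agents lie in $\{L\le1+\rho\}$. This set has a part $\mathcal W$ on which $|x_1-1|\le\rho/8$, and a part on which $|x_1|\le\frac14$. On both parts, $\sum_{j\ge2}|x_j|\le2$.

Call a session *exceptional* if, for some $s\ge0$,
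$$|D_{s,1}|\ge\tfrac12\qquad\text{and}\qquad\sum_{j\ge2}|D_{s,j}|\le4.$$
A change of leader from one part to the other forces an exceptional session. The error $\beta\le\frac12$ cannot bridge the two parts either. So on $\mathcal H_n$, if none of the first $n$ sessions is exceptional, all visited agents lie in $\mathcal W$. We bound the probability that the next session is exceptional in this situation.

If the newcomer is not fresh, then $|D_{0,1}|\le\rho$. The probability is at most $\sum_s(2\rho)^{p_*}e^{s\phi(p_*)}\le Cd^{-\theta}$.

If it is fresh, the coordinates of $D_s$ are independent. Put $a_s=e^{s\phi(1)}$. Since $|D_{0,1}|\le2$,
$$\mathbb P(|D_{s,1}|\ge\tfrac12)\le4^{p_*}e^{s\phi(p_*)}=Ca_s^\theta.$$
Because $\theta>1$, we have $\phi'(1)<0$. The law of large numbers gives $\inf_s\mathbb P_1(W_s\le0)>0$, and so
$$\mathbb E\min\{|\Pi_s|,1\}\ge a_s\,\mathbb P_1(W_s\le0)\ge ca_s .$$
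Using $\mathbb P(|D_{0,j}|\ge\frac14)\ge\frac12$ and $e^{-v}\le1-\frac12\min\{v,1\}$, we obtain $\mathbb Ee^{-|D_{s,j}|}\le e^{-ca_s}$. Hence $\mathbb P(\sum_{j\ge2}|D_{s,j}|\le4)\le e^{4-cda_s}$. Since $a_s$ is a decreasing geometric sequence, the session is exceptional with probability at most
$$Cd^{-\theta}\sum_{s\ge0}(da_s)^\theta e^{-cda_s}\le C'd^{-\theta}.$$

There are at most $4N$ sessions. If $N\le cd^\theta$ with $c$ small, all agents end in $\mathcal W$ with probability at least $\frac34$. ∎

## 5. Analysis of CBO with the full network

Idea: along any prescribed sequence of leaders, all coordinates contract. The choice of a leader carries only $\log N$ bits per step, which can keep only a few coordinates alive.

### Proof of Theorem 3

Let $\varrho=(1-\gamma)^2+2\zeta^2<1$. For a deterministic sequence $\mathbf j=(j_0,j_1,\dots)$, run (1) with the given initial data and noises, but with $\bar X^{i,*}_t$ replaced by $Y_t=X^{j_t}_t$. For fixed $\mathbf j$, the $d$ coordinates of this process are independent. Each $Y_{t,\ell}$ has a symmetric law, since it is linear in the symmetric initial data.

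Every position $X^i_t$ of the true algorithm equals $Y_{t'}(\mathbf j)$ for some $\mathbf j$ and all $t'\ge t$. Indeed, use the true leaders before time $t$ and the index $i$ from then on.

For fixed $\mathbf j$ and $i\ne i'$, in each coordinate,
$$X^i_{t+1}-X^{i'}_{t+1}=(1-\gamma)(X^i_t-X^{i'}_t)+\eta^i_t(Y_t-X^i_t)-\eta^{i'}_t(Y_t-X^{i'}_t).$$
So all pairwise differences at time $t$ have second moment at most $R^2\varrho^t$ in each coordinate. Since $Y_{t+1}-Y_t=X^{j_{t+1}}_{t+1}-X^{j_t}_{t+1}$, we get
$$\mathbb E|Y_{t',\ell}-Y_{t,\ell}|^2\le\frac{R^2\varrho^t}{(1-\sqrt\varrho)^2}\qquad(t'\ge t). \tag{11}$$

Let $t_0=\lceil C\log(dR)\rceil$ and $t_m=2^mt_0$. Call $\ell$ *$m$-active* for $\mathbf j$ if $|Y_{t_{m+1},\ell}-Y_{t_m,\ell}|>2^{-m-3}$. If $C$ is large, (11) bounds the probability of this event by $\varrho^{t_m/2}/d$. By independence, at least $h$ coordinates are $m$-active with probability at most $\varrho^{ht_m/2}$.

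This event depends only on $j_0,\dots,j_{t_{m+1}}$, for which there are at most $N^{3t_m}$ choices. Choose an integer $h\le C\log N$ with $\varrho^{h/2}\le(2N)^{-3}$. Outside an event of probability $\sum_m8^{-t_m}\le\frac17$, every $\mathbf j$ has fewer than $h$ $m$-active coordinates for every $m$.

Let $\bar m=\lceil\log_2T\rceil$, so that $t_{\bar m}\ge T$. If $c$ is small, the hypothesis gives
$$h\bar m\le d/4,\qquad(t_0+1)\log N\le d/16,\qquad d\ge36.$$
Outside the event above, for every $\mathbf j$, at least $3d/4$ coordinates of $Y$ change by at most $\frac14$ between $t_0$ and $t_{\bar m}$. If $|Y_{t_{\bar m}}-x_*|\le\frac12$, then $Y_{t_0,\ell}\,x_{*,\ell}>0$ in all these coordinates.

For fixed $\mathbf j$, symmetry and Hoeffding's inequality bound the probability of $3d/4$ such sign agreements by $e^{-d/8}$. There are $N^{t_0+1}$ relevant sequences. The total probability of success is therefore at most $\frac17+e^{-d/16}\le\frac14$. ∎

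### Proof of Corollary 2

Since $\mathbb EM^2<1$, condition (2) holds. The upper bound is Theorem 2, part 2, with $R=2d^{1+\kappa}$ and $\varepsilon=\delta=\frac12$.

A run of $T$ steps on the full network uses $E\ge\max\{N,T\}$ evaluations. By Theorem 3, success with probability $\frac12$ requires $\log E\,(\log E+C\log d)>cd$. For large $d$ this gives $E\ge e^{c'\sqrt d}$. ∎

## 6. Summary and remaining questions

### Remarks

1. On a relay, the unchanged rule (1) has polynomial performance estimates under the hypotheses of Theorems 1 and 2. The parameters $\gamma$ and $\zeta$ need not be tuned to the dimension, the accuracy or the cost.

2. No network can improve the nearly linear cost by more than logarithmic factors. This is the counting argument of [Teytaud–Gelly 2006]. Take $L=|x-x_*|^2$ with $x_*$ uniform in a unit cube. Given the algorithm's randomness, the first $E$ evaluated points are determined by the weak ordering of their values, so at most $E^{E+1}$ points can occur. The probability of coming within $\frac14$ of $x_*$ is at most $E^{E+1}2^{-d}$. Success with probability $\frac12$ thus requires $E\ge cd/\log d$.

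3. Put $\gamma=\lambda h$ and $\zeta^2=\sigma^2h$. Formally, as $h\to0$, the condition $\theta=1$ becomes $\sigma^2\ge2\lambda$. This is the complement of the mean-field consensus condition of [Carrillo–Jin–Li–Zhu 2021].

4. Our statements concern a finite time. Under parts 1 and 2 of Theorem 2, all agents end within $2\varepsilon$ of each other with high probability, but we make no claim as $t\to\infty$. Sharpness of $\theta>1$ is proved only for $\alpha=1$, and Theorem 3 only for weak noise.

### Future directions

1. Decide whether independent random batches of size $2\le P<N$ have polynomial cost at a fixed weak noise. Neither our upper bounds nor Theorem 3 apply to them.
2. Decide the same question for a fixed ring on which all agents interact at every step.
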